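# Finding Adam under spread noise: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study root finding in a uniform random recursive tree on $n$ vertices, observed through its unlabeled union with an independent noise graph. For Erdős–Rényi noise of average degree $o(\log n)$, Devroye, Lugosi and Maitra constructed confidence sets of size $O(\varepsilon^{-1}\log(1/\varepsilon))$ with asymptotic error at most $\varepsilon$. We assume only that the noise is *$\lambda$-spread*: it contains any given forest with $f\le\sqrt n$ edges with probability at most $(\lambda/n)^f$. For this class, root finding has a sharp threshold at $\lambda=\log n$. Fix $\delta\in(0,1)$. If $\lambda\le(1-\delta)\log n$, then for each fixed $K$ a polynomial-time algorithm returns, with high probability, the same $K$ vertices as the optimal algorithm for the noiseless tree. Confidence sets of size $e^{O(\sqrt{\log(1/\varepsilon)})}$ therefore suffice. If $\lambda\ge(1+\delta)\log n$, some $\lambda$-spread noise forces size $\Omega(\log n)$. When told the typical noise degree, the algorithm also tolerates Erdős–Rényi noise of average degree up to $(1-\delta)\log^2n/(2\log\log n)$, and every randomly labeled regular graph of degree up to $n^{(1-\delta)\log 2}$.

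## 1 Introduction

Network archaeology asks what a single snapshot of a growing network reveals about its past. A basic instance is root finding in the uniform random recursive tree. Bubeck, Devroye and Lugosi [6] showed that the unlabeled tree determines a set of vertices that contains the root with probability at least $1-\varepsilon$ and whose size depends only on $\varepsilon$. The best such set is obtained by ranking vertices by the rumor centrality of Shah and Zaman [11]; see Crane and Xu [7]. Addario-Berry, Fontaine, Khanfir, Langevin and Têtu [1] proved that $e^{O(\sqrt{\log(1/\varepsilon)})}$ vertices are enough. This matches a lower bound from [6], up to the constant in the exponent.

Less is known when the observation contains spurious edges. Crane and Xu [8] considered the union of the tree with an independent Erdős–Rényi graph $\mathbb G(n,\lambda/n)$, and conjectured that bounded confidence sets exist if $\lambda=o(\log n)$. Devroye, Lugosi and Maitra [9, Theorem 1.7] proved this, with sets of size $O(\varepsilon^{-1}\log(1/\varepsilon))$. Bhamidi and Sakanaveeti [4] gave a different proof for constant $\lambda$, and Briend, Calvillo and Lugosi [5] treated other growing networks with cycles.

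The work closest to ours is [9]. Its method keeps the vertices of high degree and applies Jordan centrality to the largest component they span. It extends to random matchings and to random regular graphs of degree $o(\log n)$. However, it requires the maximum noise degree to be $o(\log n)$, together with an exchangeability property that has to be checked for each noise model. The authors ask how much noise can be tolerated, and suggest that rumor centrality may give sets of the noiseless size [9, Remark 1.5].

We replace the noise model by an upper bound on joint edge probabilities. The noise edges may depend on each other, and their probabilities may depend on the arrival times of their endpoints. We find the threshold for root finding in this class. Below it, we recover the very set that the optimal algorithm would choose if the noise were removed.

Our construction starts from the degree filter of [9], but uses the vertices of high degree only as markers. Each vertex is scored by its number of marked neighbors. The noise can shift degrees by a constant multiple of $\log n$, yet outside a sparse exceptional set it adds only $o(\log n)$ marked neighbors to a vertex. The vertices of high score lead us to a subtree whose main branches have the same relative sizes as in the hidden tree.

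### 1.1 Model definition and main results

**Definition 1.1.** Let $\pi(2),\pi(3),\dots$ be independent, with $\pi(j)$ uniform on $[j-1]$. The *uniform random recursive tree* (URRT) $T_n$ has vertex set $[n]$, root $1$, and edges $\{j,\pi(j)\}$ for $2\le j\le n$. Given a random graph $G=G_n$ on $[n]$, called the *noise*, the statistician observes $H=T_n\cup G$ after a uniformly random relabeling of the vertices.

**Definition 1.2.** A random graph $G$ on $[n]$ is *$\lambda$-spread* if
$$\mathbb P(F\subseteq G)\le(\lambda/n)^{|F|}$$
for every forest $F$ on $[n]$ with $|F|\le\sqrt n$ edges. It is *exchangeable* if its law is invariant under permutations of $[n]$.

This is the spread condition of Talagrand [12] and of Frankston, Kahn, Narayanan and Park [10], imposed only on small forests. It holds for $\mathbb G(n,\lambda/n)$, for any graph whose edges are independent with probabilities at most $\lambda/n$, and for any random subgraph of these. Every exchangeable graph of maximum degree at most $d$ is $(1+o(1))d$-spread (Lemma 2.3).

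For a tree $S$ and a vertex $v$ of $S$, root $S$ at $v$ and let $\varphi_S(v)$ be the product, over $u\ne v$, of the size of the subtree of $u$. Let $R_K(S)$ be the set of $K$ vertices with the smallest values of $\varphi_S$, with ties broken arbitrarily. These are the $K$ vertices of highest *rumor centrality*. By [1, Theorem 1.1], there is a universal constant $C$ such that, for all $n$ and $\varepsilon\in(0,1)$,
$$\mathbb P\big(1\in R_K(T_n)\big)\ge1-\varepsilon\qquad\text{whenever }K\ge Ce^{C\sqrt{\log(1/\varepsilon)}}.\tag{1.1}$$

Our first theorem says that $R_K(T_n)$ can be computed from the noisy observation.

**Theorem 1.3.** *Fix $\delta\in(0,1)$ and $K\ge1$. There is a polynomial-time algorithm, depending only on $\delta$ and $K$, that outputs a set $\widehat R_K$ of $K$ vertices with the following property. If $G$ is independent of $T_n$ and $(1-\delta)\log n$-spread, then*
$$\lim_{n\to\infty}\mathbb P\big(\widehat R_K=R_K(T_n)\big)=1.\tag{1.2}$$
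*In particular, $\liminf_{n}\mathbb P(1\in\widehat R_K)\ge1-\varepsilon$ if $K\ge Ce^{C\sqrt{\log(1/\varepsilon)}}$.*

**Remark 1.4 (Optimality).** A tree $S$ on $n$ vertices can be grown from $v$ in $(n-1)!/\varphi_S(v)$ orders. Hence $R_K(T_n)$ consists of the $K$ most likely roots, given the relabeled tree. A statistician who sees the tree can simulate any independent exchangeable noise. For such noise, (1.2) therefore gives asymptotically the smallest possible error for every $K$. Since the empty graph is spread, the error is also asymptotically minimax over the whole class.

The constant $1$ in front of $\log n$ cannot be increased.

**Theorem 1.5.** *Fix $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$, there is an exchangeable $(1+\delta)\log n$-spread graph $G$, independent of $T_n$ and of maximum degree at most $(1+\delta)\log_2n$, with the following property. Every set of $K$ vertices chosen from the observation contains the root with probability at most $K/(c\log n)+o(1)$. The $o(1)$ term depends neither on $K$ nor on the rule.*

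Much denser noise is harmless if its degrees are concentrated around a known value.

**Theorem 1.6.** *Fix $\delta\in(0,1)$ and $K\ge1$, and let $G$ be independent of $T_n$. A polynomial-time algorithm achieves (1.2) in each of the following cases.*

*(a) $G=\mathbb G(n,\lambda/n)$, where $\lambda$ is known and*
$$\lambda\le(1-\delta)\frac{\log^2n}{2\log\log n}.$$

*(b) $G$ is exchangeable, all its degrees lie in a known interval $[d_-,d_+]$ with $d_-\ge0$ and $d_+\ge1$, and*
$$d_+-d_-+\log_2d_+\le(1-\delta)\log n.$$

Part (a) extends the range $\lambda=o(\log n)$ of [9] in the original model. Part (b) applies to every randomly labeled $d$-regular graph with $d\le n^{(1-\delta)\log2}$.

Independence between the tree and the noise cannot be dropped. Proposition 6.1 shows that bounded confidence sets may fail to exist when $G$ is only $\lambda$-spread conditionally on $T_n$, however slowly $\lambda$ tends to infinity.

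Theorems 1.3 and 1.6 follow from one general statement, Theorem 3.2, whose proof has three steps. First, we reveal the tree backwards in time. This makes the number of marked children of a vertex $i$ a martingale plus a compensator. For early $i$, the compensator is close to $\ell-\log i$, where $\ell$ does not depend on $i$. Second, we show that vertices with misleadingly high scores form small clusters, so that a suitable threshold isolates a subtree of $T_n$ containing the first $n^\beta$ vertices. Third, we observe that the rest of this subtree consists of small pieces attached to independent uniform vertices among the first $n^\beta$. This is why the relative sizes of the main branches are preserved, and it requires no symmetry of the noise.

**Notation.** Logarithms are natural unless a base is shown, and $L=\log n$. For real $x\ge1$, $[x]=\{1,\dots,\lfloor x\rfloor\}$. We write $T=T_n$, denote degrees by $d_T,d_G,d_H$, and denote induced subgraphs by $H[W]$. Every vertex is its own ancestor and descendant. "Whp" means with probability tending to one. Terms $o(L)$ and $n^{o(1)}$ are bounded by deterministic sequences, uniformly over vertices. Throughout, $n$ is sufficiently large.

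**Organization of the rest of the paper.** Section 2 contains facts about URRTs and spread graphs. Section 3 presents and analyzes the algorithm. Theorems 1.3 and 1.5 are proved in Section 4, and Theorem 1.6 in Section 5. Section 6 discusses the assumptions.

## 2 Preliminary results

### 2.1 Degrees and subtrees in uniform random recursive trees

Let $c(i)$ be the number of children of $i$ in $T$. For $i\le b$, let $T_b(i)$ be the set of descendants of $i$ in $T_b$. For $u\neq v$ put $q(u,v)=1/(\max(u,v)-1)$, so that $q(u,v)\le2/v$. For an edge set $F$, the event $\{F\subseteq T\}$ is either empty or prescribes the parents of $|F|$ vertices. Hence
$$\mathbb P(F\subseteq T)\le\prod_{uv\in F}q(u,v).\tag{2.1}$$

**Lemma 2.1.**

*(a) $\log(n/i)\le\mathbb E\,c(i)\le\log(n/i)+1$ and $\operatorname{Var}c(i)\le L+1$.*

*(b) The expected number of vertices $v$ with $d_T(v)\ge y$ is at most $2n(L+1)2^{-y}$. In particular, whp all degrees in $T$ are at most $2L$.*

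*(c) Whp, $|T_b(i)|\le9Lb/i$ for all $1\le i\le b\le n$.*

*Proof.* The variable $c(i)$ is a sum of independent Bernoulli variables with means $1/(j-1)$, $i<j\le n$. This gives (a). It also gives $\mathbb E\,2^{c(i)}=n/i$, and (b) follows from Markov's inequality and $d_T(i)\le c(i)+1$.

In (c) we may assume $i\ge2$. Deleting the edges of $T_i$ from $T_b$ leaves $i$ trees. Their sizes evolve as a Pólya urn, so they form a uniform composition of $b$ into $i$ positive parts. For an integer $0\le x\le b-i$,
$$\mathbb P\big(|T_b(i)|>x\big)=\binom{b-1-x}{i-1}\Big/\binom{b-1}{i-1}\le\Big(1-\frac{i-1}{b-1}\Big)^x\le e^{-xi/(2b)},$$
and for larger $x$ the probability is zero. Take $x=\lceil8Lb/i\rceil$ and sum over $i$ and $b$. ∎

### 2.2 Stability of rumor centrality

Let $S$ be a subtree of $T_n$ containing $[r]$. For $i\in[r]$, let $x^r_i(S)$ be the fraction of vertices of $S$ whose nearest ancestor in $[r]$ is $i$. By the Pólya urn limit theorem, the vector $x^r(T_n)$ converges almost surely to a vector $x^r$ that is uniform on the simplex and independent of $T_r$.

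**Lemma 2.2.** *Let $S_n$ be random subtrees of $T_n$. Suppose that, for each fixed $r$, whp $[r]\subseteq S_n$, and $x^r(S_n)\to x^r$ in probability. Then, for each fixed $K$, whp $R_K(S_n)=R_K(T_n)$.*

*Proof.* Let $P_u(S)$ be the fraction of vertices of $S$ that descend from $u$. Moving the root across one edge changes one factor of $\varphi_S$. Therefore, as in [1],
$$\rho_S(v):=\frac{\varphi_S(1)}{\varphi_S(v)}=\prod_u\frac{P_u(S)}{1-P_u(S)},$$
where $u$ runs over the ancestors of $v$ other than $1$. Define $\rho(v)$ in the same way from the limits $P_u=\lim_nP_u(T_n)$. By assumption, $\rho_{S_n}(v)\to\rho(v)$ in probability for each fixed $v$.

Given $T_r$, the vector $(P_2,\dots,P_r)$ is an invertible linear image of $(x^r_2,\dots,x^r_r)$, so it has a density. For distinct $v,w\in[r]$, the ratio $\rho(v)/\rho(w)$ is a nonconstant rational function of this vector. Thus the values $\rho(v)$ are almost surely positive, finite and distinct.

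Put $\mu_r(S)=\max_ix^r_i(S)$ and $\mu_r=\max_ix^r_i$. The sequence $\mu_r$ is nonincreasing and $\mathbb P(\mu_r>x)\le r(1-x)^{r-1}$, so $\mu_r\to0$ almost surely. Every $u>r$ satisfies $P_u(S)\le\mu_r(S)$. Hence, if $\mu_r(S)\le1/2$,
$$\sup_{v>r}\rho_S(v)\le2\mu_r(S)\max_{w\le r}\rho_S(w).\tag{2.2}$$
The same inequality holds for $\rho$ and $\mu_r$. It shows first that $\rho$ is bounded, and then that $\rho(v)\to0$ as $v\to\infty$. So the set $R$ of the $K$ vertices with the largest values of $\rho$ is well defined.

For large fixed $r$, with probability arbitrarily close to one, we have $R\subseteq[r]$, $\mu_r<1/2$ and $2\mu_r\max\rho<\min_{v\in R}\rho(v)$. On this event, (2.2) and convergence on $[r]$ give $R_K(S_n)=R$, except with probability $o(1)$. Thus whp $R_K(S_n)=R$. The same conclusion applies to the sequence $T_n$ itself. ∎

### 2.3 Exchangeable graphs are spread

**Lemma 2.3.** *Let $G$ be exchangeable. Suppose that there is a random symmetric nonnegative matrix $(w_{uv})$, with all row sums at most $d$, such that $\mathbb P(F\subseteq G)\le\mathbb E\prod_{uv\in F}w_{uv}$ for every forest $F$. Then $G$ is $(1-2/\sqrt n)^{-2}d$-spread. In particular, this holds if $G$ has maximum degree at most $d$.*

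*Proof.* Let $F$ have $f\le\sqrt n$ edges and $p\le2f$ vertices, none isolated. It has $p-f$ components. Sum $\prod_{uv\in F}w_{\psi(u)\psi(v)}$ over all maps $\psi:V(F)\to[n]$, removing one leaf at a time. The result is at most $n^{p-f}d^f$. At least $(n-2\sqrt n)^p$ of the maps are injective, and each of these satisfies $\mathbb P(\psi(F)\subseteq G)=\mathbb P(F\subseteq G)$. Dividing gives the claim. For the last assertion, let $w$ be the adjacency matrix of $G$. ∎

## 3 Root finding under tame noise

### 3.1 Tame noise and the algorithm

The next definition lists the properties of the noise that we use.

**Definition 3.1.** Fix $\alpha\in(0,1/4)$, and let $D=D_n\ge0$. The noise $G$ is *$(\alpha,D)$-tame* if there are numbers $\lambda=\lambda_n\ge1$ and $h=h_n\ge0$ with
$$h+\log_2\lambda\le(1-4\alpha)L,\tag{3.1}$$
and a set $X\subseteq[n]$ determined by $G$, such that the following hold. Here $M=n^{1-2\alpha}/\lambda$, and a vertex $v$ is called *heavy* if $d_G(v)>D+h$.

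(i) $G$ is $\lambda$-spread.

(ii) $\max_v\mathbb P\big(d_G(v)\notin[D,D+h]\big)\to0$.

(iii) Whp, every vertex outside $X$ has $o(L)$ heavy neighbors in $G$.

(iv) For each $v$, the probability that $v$ lies in $X$ or has a $G$-neighbor in $X$ is at most $n^{-2\alpha}$.

(v) Whp, every component of $G[X\cup[M]]$ has at most $n^{o(1)}$ vertices.

Condition (3.1) implies $\lambda/n\le n^{-0.3}$ and $M\ge n^{0.3}\ge n^{\alpha/2}$. We fix the constants
$$\gamma=\alpha/10,\qquad\beta=\gamma^2/40,\qquad\eta=\beta/30,$$
and the degree threshold $\tau=D+(1-\alpha)L$.

**The algorithm**, with parameters $\alpha,D,K$, is as follows.

1. Let $U=\{v:d_H(v)\ge\tau\}$. The *score* $A(v)$ is the number of $H$-neighbors of $v$ in $U$.
2. Let $t$ be the largest integer such that $H[\{v:A(v)\ge t\}]$ has a component with at least $n^\gamma$ vertices. Let $S$ be such a component. If $S$ is not a tree, output any $K$ vertices.
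3. Let $v_*$ be a centroid of $S$, that is, a vertex whose removal leaves no component with more than $|S|/2$ vertices. Delete every $x\ne v_*$ such that $A(x)=t$ and the neighbor of $x$ on the path to $v_*$ lies in $U$. Let $S'$ be the component of $v_*$ in what remains of $S$.
4. Output $\widehat R_K=R_K(S')$, or any $K$ vertices if $|S'|<K$.

The algorithm runs in polynomial time and uses labels only to break ties. Step 3 ensures that a vertex is never kept only because its parent is marked.

**Theorem 3.2.** *If $G$ is $(\alpha,D)$-tame and independent of $T_n$, then the algorithm satisfies (1.2) for each fixed $K$.*

The hypotheses of this theorem are in force for the rest of the section.

### 3.2 Scores and arrival times

For $j\ge2$ let $\xi_j=\mathbf 1\{d_T(j)+d_G(j)\ge\tau\}$, and define
$$N(i)=\sum_{j=i+1}^n\xi_j\mathbf 1\{\pi(j)=i\},\qquad\Lambda(i)=\sum_{j=i+1}^n\frac{\xi_j}{j-1},\qquad\ell=\Lambda(1).$$
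The random function $\Lambda$ is nonincreasing, and $\ell\le L+1$. We also set
$$y=(1-\alpha)L-h\ge\log_2\lambda+3\alpha L.$$
If $v$ is not heavy and $d_T(v)+d_G(v)\ge\tau$, then $d_T(v)\ge y$.

**Lemma 3.3.** *Whp, $\Lambda(i)=\ell-\log i+o(L)$ for all $i\le n^{\alpha/2}$, and $\Lambda(i)=o(L)$ for all $i>M$. In particular, whp $\ell\ge(\alpha/2-o(1))L$.*

*Proof.* For $2\le j\le n^{\alpha/2}$ we have $\mathbb E\,c(j)\ge(1-\alpha/2)L$. By (ii) and Chebyshev's inequality,
$$\mathbb P(\xi_j=0)\le\mathbb P\big(d_G(j)<D\big)+\mathbb P\big(c(j)<(1-\alpha)L\big)=o(1).$$
For $j>M$ we have $\mathbb E\,c(j)\le\log\lambda+2\alpha L+1\le y-\alpha L+1$. In the same way,
$$\mathbb P(\xi_j=1)\le\mathbb P\big(d_G(j)>D+h\big)+\mathbb P\big(c(j)\ge y-1\big)=o(1).$$
Both bounds are uniform in $j$. So the sums $\sum_{2\le j\le n^{\alpha/2}}(1-\xi_j)/(j-1)$ and $\sum_{j>M}\xi_j/(j-1)$ have expectation $o(L)$. Markov's inequality completes the proof. ∎

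**Lemma 3.4.** *Let $x\in(0,1)$.*

*(a) For each $i$, $\mathbb P\big(N(i)<\Lambda(i)-xL\big)\le n^{-x^2/5}$.*

*(b) For each vertex set $R$ and edge set $F$,*
$$\mathbb P\big(F\subseteq T,\ N(i)>\Lambda(i)+xL\text{ for all }i\in R\ \big|\ G\big)\le e^{|F|}\,n^{-|R|x^2/5}\prod_{uv\in F}q(u,v).$$

*(c) Whp, $N(i)<\alpha L/4$ for all $i>M$.*

*Proof.* Condition on $G$ and reveal $\pi(n),\pi(n-1),\dots,\pi(2)$ in this order. Since $d_T(j)=c(j)+1$, the value of $\xi_j$ is known before $\pi(j)$ is revealed. At that moment, $\xi_j\mathbf 1\{\pi(j)\in R\}$ is a Bernoulli variable with mean $p_j=\xi_j|R\cap[j-1]|/(j-1)$. Moreover, $\sum_jp_j=\sum_{i\in R}\Lambda(i)$. For real $\theta$, consider
$$Z_\theta=\exp\sum_{i\in R}\big(\theta N(i)-(e^\theta-1)\Lambda(i)\big)=\prod_{j=2}^n\exp\big(\theta\xi_j\mathbf 1\{\pi(j)\in R\}-(e^\theta-1)p_j\big).$$
Each factor has conditional mean at most one, so $\mathbb E[Z_\theta\mid G]\le1$.

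Conditioning on $F\subseteq T$ fixes $|F|$ parents and leaves the others independent and uniform. If $0\le\theta\le1$, each of the $|F|$ corresponding factors is at most $e$. Hence $\mathbb E[Z_\theta\mid G,F\subseteq T]\le e^{|F|}$ for such $\theta$.

For (a), take $R=\{i\}$ and $\theta=-x/3$. For (b), take $\theta=x/3$. Since $0\le e^\theta-1-\theta\le\theta^2$, the event in question implies in both cases that
$$\log Z_\theta\ge|R|\big(x^2L/3-x^2(L+1)/9\big)\ge|R|x^2L/5.$$
Markov's inequality and (2.1) give (a) and (b).

For (c), take $R=\{i\}$ and $\theta=8/\alpha$. If $N(i)\ge\alpha L/4$ and $\Lambda(i)$ satisfies the $o(L)$ bound of Lemma 3.3, then $Z_\theta\ge n^{2-o(1)}$. Now apply Markov's inequality and sum over $i>M$. ∎

**Lemma 3.5.** *Whp, $A(v)\ge N(v)-3$ for all $v$, and $A(v)\le N(v)+o(L)$ for all $v\notin X$.*

*Proof.* Let $Q=\{v:d_T(v)\ge y\}$. By Lemma 2.1(b), and since $3\log2>2$,
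$$\mathbb E|Q|\le2(L+1)\,n^{1-3\alpha\log2}/\lambda=o(M).$$
We may therefore condition on a tree $T$ with $|Q|\le M$ and maximum degree at most $2L$.

A child $j$ of $v$ with $\xi_j=1$ belongs to $U$ unless some tree edge at $j$ also lies in $G$. If this happens for four children of $v$, then $G$ contains four distinct tree edges incident to children of $v$. By (i), the probability that this occurs for some $v$ is at most $n(2L)^8(\lambda/n)^4=o(1)$. This proves the lower bound.

A neighbor of $v$ in $U$ is the parent of $v$, a child counted by $N(v)$, a heavy $G$-neighbor, or a $G$-neighbor in $Q$. The probability that some vertex has $r=\lceil1/\alpha\rceil$ $G$-neighbors in $Q$ is at most $n(M\lambda/n)^r=n^{1-2\alpha r}=o(1)$. Together with (iii), this proves the upper bound. ∎

### 3.3 Structure of the selected component

Define the set of *inflated* vertices by
$$I=\{i\le M:N(i)>\Lambda(i)+\eta L\}.$$
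Let $k=\lceil10/\eta^2\rceil$, and let $B$ be the set of vertices within distance $k$ of $[n^{\gamma+4\eta}]$ in $T$.

**Lemma 3.6.** *Whp the following hold.*

*(a) No path in $H[I\cup X]$ contains $k$ edges of $T$, and every component of $H[I\cup X]$ has at most $n^{o(1)}$ vertices.*

*(b) No edge of $G$ joins a vertex of $B$ to a vertex of $X\cup[M]$.*

*Proof.* By (iv), Markov's inequality and (v), we may condition on a graph $G$ such that $\sum_{v\in X}1/v\le n^{-\alpha}$ and all components of $G[X\cup[M]]$ have at most $s=n^{o(1)}$ vertices.

Suppose that a path in $H[I\cup X]$ contains $k$ tree edges. Let $u_1v_1,\dots,u_kv_k$ be the first $k$ of them, oriented along the path. The $v_i$ are distinct, and those outside $X$ are inflated. Also, $u_{i+1}$ lies in the component of $v_i$ in $G[X\cup[M]]$. By Lemma 3.4(b), a given sequence of this kind occurs with probability at most
$$\prod_{i=1}^k\frac{2e}{v_i}\Big(\mathbf 1\{v_i\in X\}+n^{-\eta^2/5}\Big).$$
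There are $n$ choices for $u_1$, and at most $s$ choices for $u_{i+1}$ given $v_i$. Summing over all sequences gives at most
$$n\Big(2es\big(n^{-\alpha}+(L+1)n^{-\eta^2/5}\big)\Big)^k=o(1).$$
If there is no such path and all tree degrees are at most $2L$, each component of $H[I\cup X]$ has at most $k(2Ls)^k=n^{o(1)}$ vertices. This proves (a).

For (b), condition instead on a tree with maximum degree at most $2L$. Then $|B|\le n^{\gamma+4\eta+o(1)}\le n^\alpha$. By (iv) and (i), a given vertex has a $G$-neighbor in $X\cup[M]$ with probability at most $n^{-2\alpha}+M\lambda/n=2n^{-2\alpha}$. A union bound over $B$ finishes the proof. ∎

Set $m=\lfloor n^\beta\rfloor$.

**Proposition 3.7.** *Whp the following hold.*

*(a) $0\le t\le L+1$, and $S$ is a subtree of $T$ contained in $B$.*

*(b) $[m]\subseteq S'$. A vertex $x>m$ belongs to $S'$ if and only if every ancestor $z>m$ of $x$ satisfies $A(z)-\mathbf 1\{\pi(z)\in U\}\ge t$.*

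*(c) Every $j>m$ has at most $n^{-\beta/2}|S'|$ descendants in $S'$.*

*Proof.* Call $i$ *deflated* if $N(i)<\Lambda(i)-\eta L$. By Lemma 3.4(a), whp
$$\sum_{i\text{ deflated}}\frac1i\le\frac1{18L},\qquad\text{and}\qquad N(i)\ge\Lambda(i)-\frac{\gamma L}2\ \text{ for all }i\le m.\tag{3.2}$$
Indeed, the sum has mean at most $(L+1)n^{-\eta^2/5}$, and the second assertion fails with probability at most $mn^{-\gamma^2/20}\le n^{-\beta}$. From now on we assume (3.2) and the high-probability conclusions of Lemmas 2.1 and 3.3–3.6. The rest of the argument is deterministic.

**Step 1: a lower bound on $t$.** Let $C_b$ be the set of vertices of $[b]$ with no deflated ancestor. By (3.2) and Lemma 2.1(c), $|C_b|\ge b/2$. Being closed under taking ancestors, $C_b$ spans a subtree containing $1$. For $b\le n^{\alpha/2}$, Lemmas 3.3 and 3.5 give
$$A(i)\ge\ell-\log b-\eta L-o(L)\qquad\text{for all }i\in C_b.\tag{3.3}$$
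Taking $b=\lceil2n^\gamma\rceil$, we obtain
$$t\ge\ell-(\gamma+2\eta)L\ge\alpha L/3.\tag{3.4}$$

**Step 2: locating $S$.** Fix $a\in\{\gamma-\eta,\gamma+4\eta\}$, and suppose that $t\ge\ell-(a-2\eta)L$. We claim that $S\subseteq[n^a]\cup I\cup X$, and that every vertex of $S$ is within tree distance $k$ of $[n^a]$.

Let $v\in S\setminus X$ with $v>n^a$. Then $N(v)\ge t-o(L)\ge\alpha L/4$, so $v\le M$ by Lemma 3.4(c). Furthermore,
$$\Lambda(v)\le\Lambda(\lfloor n^a\rfloor)=\ell-aL+o(L)\le t-2\eta L+o(L).$$
Hence $v\in I$, which proves the first part of the claim.

By Lemma 3.6(a), $S$ is too large to lie inside $I\cup X$, so it meets $[n^a]$. Given $v\in S$, take a shortest path $v_0,\dots,v_j=v$ in $S$ with $v_0\in[n^a]$. Then $v_1,\dots,v_j\in I\cup X$. Whenever $v_i\in B$, Lemma 3.6(b) shows that $v_iv_{i+1}$ is a tree edge. By induction, the first $\min(j,k+1)$ edges of the path are tree edges. If $j\ge k+1$, the path $v_1,\dots,v_{k+1}$ contradicts Lemma 3.6(a). So $j\le k$, and the claim follows.

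By (3.4), the claim applies with $a=\gamma+4\eta$. Thus $S\subseteq B$ and $S\subseteq X\cup[M]$. By Lemma 3.6(b), $S$ contains no edge of $G$, so it is a subtree of $T$. With $a=\gamma-\eta$, the claim would give $|S|\le n^{\gamma-\eta+o(1)}$, which is false. Therefore
$$t<\ell-(\gamma-3\eta)L.\tag{3.5}$$
This proves (a).

**Step 3: late vertices have few descendants in $S$.** Let $j>m$ and $b=\lfloor n^{\gamma+4\eta}\rfloor$. If $j\le b$, every descendant of $j$ in $B$ is within tree distance $k$ of $T_b(j)$. If $j>b$, every such descendant is within distance $k$ of $j$. In both cases,
$$|T_n(j)\cap S|\le(9Lb/m)(2L+1)^k\le n^{\gamma-\beta+5\eta}=o(|S|).\tag{3.6}$$
All of $S$ descends from its oldest vertex, so that vertex lies in $[m]$. The centroid $v_*$ also lies in $[m]$, since otherwise its removal would leave a component with $(1-o(1))|S|$ vertices.

**Step 4: the pruned tree.** Now let $b=\lfloor n^{\gamma-5\eta}\rfloor$. By (3.3) and (3.5), all scores on $C_b$ exceed $t$. By (3.2) and (3.5), every $i\le m$ satisfies
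$$A(i)\ge\ell-(\beta+\gamma/2+o(1))L>t.$$
The set $[m]\cup C_b$ is connected and contains $v_*$. It therefore lies in $S$ and survives the pruning.

Since $v_*\in[m]$, the neighbor of any $z\in S\setminus[m]$ on the path to $v_*$ is $\pi(z)$. This gives (b). Finally, $|S'|\ge|C_b|\ge n^{\gamma-5\eta}/3$. Part (c) follows from (3.6), because $3n^{10\eta-\beta}\le n^{-\beta/2}$. ∎

### 3.4 Finding the root inside the pruned tree

As in [9], we decompose the filtered tree along an initial segment of the URRT. The remaining point is that the sizes of the pieces do not depend on where they are attached.

*Proof of Theorem 3.2.* Let $J=\{j\in[n]:j>m,\ \pi(j)\le m\}$. Let $\mathcal G$ be the $\sigma$-field generated by $G$, by $J$, and by the parents of all vertices of $\{2,\dots,n\}\setminus J$. In particular, $T_m$ is $\mathcal G$-measurable. Given $\mathcal G$, the parents $\pi(j)$, $j\in J$, are independent and uniform on $[m]$.

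We first describe the pieces of $S'$ in terms of $\mathcal G$. The graph $H^\circ=H[[n]\setminus[m]]$ is $\mathcal G$-measurable. For $x>m$, define
$$d^\circ(x)=d_G(x)+\#\{\text{edges of }H^\circ\text{ at }x\text{ that are not in }G\}+\mathbf 1\{x\in J\}.$$
For $z>m$, let $A^\circ(z)$ be the number of neighbors $x\neq\pi(z)$ of $z$ in $H^\circ$ with $d^\circ(x)\ge\tau$. For $j\in J$ and an integer $s$, let $w_j(s)$ be the number of descendants $x$ of $j$ such that $A^\circ(z)\ge s$ for all $z$ on the path from $j$ to $x$, endpoints included. All these quantities are $\mathcal G$-measurable.

Assume for the moment the conclusions of Lemma 3.6 and Proposition 3.7. No edge of $G$ joins $B$ to $[m]$. Since $J\subseteq B$, it follows that $d^\circ(x)=d_H(x)$ for all $x>m$. Consequently,
$$A^\circ(z)\le A(z)-\mathbf 1\{\pi(z)\in U\}\qquad\text{for all }z>m,$$
with equality if $z\in B$. Since $S'\subseteq B$, Proposition 3.7(b) shows that
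$$w_j(t)=|T_n(j)\cap S'|\qquad\text{for all }j\in J.\tag{3.7}$$

Now fix $r$. For $i\in[r]$, let $V_i$ be the set of vertices of $[m]$ whose nearest ancestor in $[r]$ is $i$. For a deterministic integer $s$, put
$$W(s)=m+\sum_{j\in J}w_j(s),\qquad W_i(s)=|V_i|+\sum_{j\in J}w_j(s)\mathbf 1\{\pi(j)\in V_i\}.$$
Given $\mathcal G$, the ratio $W_i(s)/W(s)$ has mean $|V_i|/m=x^r_i(T_m)$ and variance at most $\max_jw_j(s)/W(s)$. Chebyshev's inequality gives
$$\mathbb P\left(\max_jw_j(s)\le n^{-\beta/2}W(s),\ \ \Big|\frac{W_i(s)}{W(s)}-x^r_i(T_m)\Big|>n^{-\beta/8}\right)\le n^{-\beta/4}.$$
Hence, whp, this event occurs for no $i\in[r]$ and no integer $s\in[0,L+1]$. In particular, it does not occur for the random value $s=t$.

By (3.7) and Proposition 3.7(c), whp $W(t)=|S'|$, $W_i(t)/W(t)=x^r_i(S')$ and $\max_jw_j(t)\le n^{-\beta/2}W(t)$. Thus whp $|x^r_i(S')-x^r_i(T_m)|\le n^{-\beta/8}$ for all $i\in[r]$. Since $m\to\infty$, we conclude that $x^r(S')\to x^r$ in probability. Lemma 2.2 now gives (1.2). ∎

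## 4 Root finding under spread noise

### 4.1 Below the threshold

*Proof of Theorem 1.3.* Put $\lambda=(1-\delta)L$, $D=0$ and $h=(1-\delta/2)L$, and let
$$\kappa=\frac\delta9\log\frac{1-3\delta/4}{1-\delta},\qquad\alpha=\min\Big(\frac\delta{10},\frac\kappa3\Big).$$
Let $X$ be the set of vertices that have a heavy $G$-neighbor. We show that $G$ is $(\alpha,0)$-tame. The theorem then follows from Theorem 3.2 and (1.1). Conditions (3.1), (i) and (iii) are immediate.

Let $F$ be a forest with a bounded number of vertices, some of which may be isolated, and let $R\subseteq V(F)$. We claim that
$$\mathbb P\big(F\subseteq G,\text{ the vertices of }R\text{ are heavy with disjoint }G\text{-neighborhoods}\big)\le(\lambda/n)^{|F|}n^{-\kappa|R|}.\tag{4.1}$$
Let $b=\lfloor\delta L/8\rfloor$. Consider all ways of extending $F$ by attaching an ordered list of $b$ new leaves to each vertex of $R$, all these leaves being distinct. There are at most $n^{b|R|}$ such extensions, and each is a forest with $|F|+b|R|$ edges. So the expected number contained in $G$ is at most $(\lambda/n)^{|F|}\lambda^{b|R|}$. On the event in (4.1), the number is at least $(h-\delta L/4)^{b|R|}$. Since $(\lambda/(h-\delta L/4))^b\le n^{-\kappa}$, Markov's inequality proves (4.1).

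Taking $F$ to be a single vertex gives (ii). If $v$ lies in $X$ or has a $G$-neighbor in $X$, then a path of length at most two in $G$ joins $v$ to a heavy vertex. By (4.1), this has probability at most $(1+\lambda+\lambda^2)n^{-\kappa}\le n^{-2\alpha}$. This gives (iv).

For (v) we select well-separated vertices in a large component, a device of Beck [3] and Alon [2]. Distances are taken in $G$. Since $\mathbb P(d_G(v)\ge a)\le(e\lambda/a)^a\le2^{-a}$ for $a=\lceil6L\rceil$, whp $G$ has maximum degree at most $6L$. Let $Y$ be the union of $[M]$ and the set of heavy vertices. Every vertex of $X\cup[M]$ is within distance one of $Y$.

Put $r=\lceil1/\alpha\rceil$. Suppose that the degree bound holds and that $G[X\cup[M]]$ has a component $\mathcal C$ with more than $r(6L+1)^3$ vertices. Choose $y_1\in Y$ within distance one of $\mathcal C$. Given $y_1,\dots,y_i$ with $i<r$, consider the distance to $\{y_1,\dots,y_i\}$. On $\mathcal C$ it takes a value at most $1$ and a value at least $4$. By connectedness, it equals $4$ at some $x\in\mathcal C$. Choose $y_{i+1}\in Y$ within distance one of $x$.

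The vertices $y_1,\dots,y_r$ are at mutual distance at least $3$, so their neighborhoods are disjoint. Each $y_{i+1}$ is within distance $5$ of an earlier one, so they all lie on a tree in $G$ with at most $5r$ vertices.

There are boundedly many choices for the shape of this tree, for the positions of the $y_i$ in it, and for which of the $y_i$ lie in $[M]$. The other $y_i$ are heavy. If the tree has $p$ vertices and $r'$ of the $y_i$ lie in $[M]$, then (4.1) bounds the expected number of such configurations by
$$n^{p-r'}M^{r'}(\lambda/n)^{p-1}n^{-\kappa(r-r')}\le\lambda^{5r}n^{1-2\alpha r}=o(1).$$
This proves (v). ∎

### 4.2 Above the threshold

We hide the tree among independent copies of itself. Their union is barely less spread than a single copy, because the ages of a vertex in the different copies cannot add up to much more than $\log n$.

*Proof of Theorem 1.5.* Let $k=\lfloor cL\rfloor$, where $c\in(0,\delta/8]$ is chosen below. Let $T^1,\dots,T^k$ be independent URRTs, placed on $[n]$ by independent uniform permutations, all independent of $T_n$. Write $\sigma_j(v)$ for the arrival time of $v$ in $T^j$, and put
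$$G_0=\bigcup_{j=1}^kT^j,\qquad a(v)=\sum_{j=1}^k\log\frac n{\sigma_j(v)}.$$

Choose $\theta\in(0,1)$ with $\theta(1+\delta/2)>1$ and $(1+\delta)\log_2(1+\theta)>1$. We have $n^{-1}\sum_{i\le n}(n/i)^\theta\le1/(1-\theta)$. Also, by Lemma 2.1(a), $\mathbb E(1+\theta)^{c(i)}\le e^{\theta\,\mathbb Ec(i)}\le e(n/i)^\theta$. Therefore
$$\mathbb E\,e^{\theta a(v)}\le(1-\theta)^{-k},\qquad\mathbb E(1+\theta)^{d_{G_0}(v)}\le\Big(\frac{2e}{1-\theta}\Big)^k.$$
If $c$ is small enough, Markov's inequality and a union bound show that both of the events
$$\mathcal E_1=\Big\{\max_va(v)\le(1+\delta/2)L\Big\},\qquad\mathcal E_2=\Big\{\max_vd_{G_0}(v)\le(1+\delta)\log_2n\Big\}$$
hold whp. Let $G=G_0$ on $\mathcal E_1\cap\mathcal E_2$, and let $G$ be empty otherwise. Then $G$ is exchangeable, is independent of $T_n$, and satisfies the degree bound.

To see that $G$ is spread, set $w_{vv}=0$ and, for $u\ne v$,
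$$w_{uv}=\mathbf 1_{\mathcal E_1}\sum_{j=1}^kq\big(\sigma_j(u),\sigma_j(v)\big).$$
Condition on the arrival times, sum over all assignments of the edges of a forest $F$ to the $k$ trees, and apply (2.1). This gives $\mathbb P(F\subseteq G)\le\mathbb E\prod_{uv\in F}w_{uv}$. Since $\sum_{i'\ne i}q(i,i')\le2+\log(n/i)$, every row of $w$ has sum at most
$$2k+(1+\delta/2)L\le(1+3\delta/4)L.$$
By Lemma 2.3, $G$ is $(1+\delta)L$-spread.

Replacing $G$ by $G_0$ changes the success probability of any rule by $o(1)$. After the random relabeling, $T_n,T^1,\dots,T^k$ are independent, identically distributed rooted trees, and the observation is their union. By symmetry, each of the $k+1$ roots belongs to the output with the same probability. The roots are distinct with probability $1-O(k^2/n)$, and then at most $K$ of them belong to the output. So the success probability is at most $K/(k+1)+o(1)$. ∎

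## 5 Root finding under Erdős–Rényi and nearly regular noise

*Proof of Theorem 1.6.* In both cases we verify Definition 3.1 with $X=\varnothing$ and apply Theorem 3.2. Condition (iv) is then trivial. Condition (v) follows from (i): the expected number of $r$-vertex trees in $G[[M]]$ is at most $r^rM(M\lambda/n)^{r-1}\le r^rn^{1-2\alpha(r-1)}$, which is $o(1)$ for a large constant $r$.

(a) The graph is $\max(\lambda,1)$-spread. Take $\alpha=\delta/20$, $D=\max(\lambda-\alpha L,0)$ and $h=(1-5\alpha)L$. Then (3.1) holds, and $D+h\ge\lambda+(1-6\alpha)L$. Each degree has mean $\lambda-o(1)$ and variance at most $\lambda=o(L^2)$, so Chebyshev's inequality gives (ii).

It remains to prove (iii). Put $x=(1-7\alpha)L$. Since $(1-7\alpha)^2>1-\delta$, Bernstein's inequality gives a constant $\zeta>0$ such that
$$\mathbb P\big(\mathrm{Bin}(n,\lambda/n)\ge\lambda+x\big)\le\exp\Big(-\frac{x^2}{2\lambda+2x/3}\Big)\le L^{-1-\zeta}.$$
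Let $r=\lceil L/\sqrt{\log L}\rceil=o(L)$. If $v$ has heavy neighbors $u_1,\dots,u_r$, then each $u_i$ has at least $D+h-r\ge\lambda+x$ neighbors outside $\{v,u_1,\dots,u_r\}$. These $r$ events and the $r$ edges $vu_i$ are mutually independent. So the probability that some vertex has $r$ heavy neighbors is at most
$$n\binom nr\Big(\frac\lambda n\Big)^rL^{-(1+\zeta)r}\le n\Big(\frac{e\lambda}{rL}\Big)^rL^{-\zeta r}\le n\,e^{-\zeta L\sqrt{\log L}}=o(1).$$

(b) By Lemma 2.3, $G$ is $2d_+$-spread. Take $\alpha=\delta/5$, $\lambda=2d_+$, $D=d_-$ and $h=d_+-d_-$. Then $h+\log_2\lambda\le(1-\delta)L+1$, which gives (3.1). All degrees lie in $[D,D+h]$, so (ii) and (iii) hold. ∎

## 6 A discussion of the assumptions

### 6.1 Noise that depends on the tree

The proof of Theorem 3.2 uses independence to ensure that the noise favors no branch of the tree. Noise that sees the tree can make a branch look larger than it is, and this is enough to hide the root.

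**Proposition 6.1.** *Let $\lambda=\lambda_n\to\infty$. There is a random graph $G$, dependent on $T_n$, such that $\mathbb P(F\subseteq G\mid T_n)\le(\lambda/n)^{|F|}$ for every edge set $F$, and such that, for each fixed $K$, every set of $K$ vertices chosen from the observation contains the root with probability $o(1)$.*

*Proof.* A *history* is an arrival order of $n$ named vertices, together with a tree in which each vertex but the first has exactly one earlier neighbor. The relabeled URRT is a uniform history. We define two moves on histories.

A *swap* exchanges the arrival times of the first two vertices. It is an involution and changes no edge.

A *transfer* acts on the subtrees of the first two children of the root, and does nothing if there is only one child. Let their sizes be $n_1$ and $n_2$. Remove the last $|n_1-n_2|$ vertices from the larger subtree. Append them, in the same order, to the smaller one, each choosing a uniform parent among the vertices already there. Finally, let the two subtrees exchange their original sets of arrival times, keeping their internal orders. A second transfer moves the same vertices back, and restores their parents with the same probability as that of the first move. So the transition matrix of a transfer is symmetric.

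Let $Y_0$ be a uniform history. For $0\le j<k$, obtain $Y_{j+1}$ from $Y_j$ by a transfer followed by a swap. Each $Y_j$ is uniform, and the reversed sequence is generated by the same moves in the opposite order. For $c>0$, let $\mathcal E$ be the event that

- in each of the $k$ transfers, both subtrees have at least $cn$ vertices, and
- in each $Y_j$, the path that starts at the root and follows first children has at least $k+1$ vertices among the first $cn$ arrivals.

In a URRT, $n_1/n$ and $n_2/n$ converge to positive limits, and the arrival times of the first $k+1$ vertices on this path are tight. Thus, for fixed $k$, $\liminf_n\mathbb P(\mathcal E)\to1$ as $c\to0$. We may therefore let $k\to\infty$ and $c\to0$ so slowly that $k/c\le\lambda$ and $\mathbb P(\mathcal E)\to1$.

Let $r_j$ be the root of $Y_j$. On $\mathcal E$, the first-child path of $Y_j$ begins with $r_j,r_{j-1},\dots,r_0$. This follows by induction. The next transfer moves none of these vertices to another subtree, and turns the first child of $r_j$ into its second child. After the swap, $r_j$ is the first child of the new root, and has its former first child back in first position. In particular, $r_0,\dots,r_k$ are distinct on $\mathcal E$.

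Let $j_*$ be independent and uniform on $\{0,\dots,k\}$, and declare $Y_{j_*}$ to be the true history. On $\mathcal E$, let $G$ consist of the edges of the other histories that are not in $Y_{j_*}$. Off $\mathcal E$, let $G$ be empty. The construction is invariant under renaming the vertices, so it fits Definition 1.1.

Given $j_*$ and $Y_{j_*}$, generate the other histories by moving away from $Y_{j_*}$ in both directions. Every edge of $G$ is created by one of the $k$ transfers, with both subtrees of size at least $cn$. Given the past, such a transfer creates $f$ prescribed edges with probability at most $(cn)^{-f}$. Summing over assignments of edges to transfers gives
$$\mathbb P(F\subseteq G\mid j_*,Y_{j_*})\le\Big(\frac k{cn}\Big)^{|F|}\le\Big(\frac\lambda n\Big)^{|F|}.$$
On $\mathcal E$, the observation is the union of all $k+1$ trees, which does not depend on $j_*$. The success probability is therefore at most $K/(k+1)+\mathbb P(\mathcal E^c)=o(1)$. ∎

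### 6.2 Smaller classes of noise

The threshold in Theorems 1.3 and 1.5 concerns the worst case over all spread noise. Theorem 1.6(a) shows that Erdős–Rényi noise is far from the worst case; we make no claim that the range given there is the largest possible.

For independent exchangeable noise constrained only by its maximum degree $\Delta$, Theorem 1.3 and Lemma 2.3 give bounded confidence sets when $\Delta\le(1-\delta)\log n$. Theorem 1.5 rules them out, in the worst case, when $\Delta\ge(1+\delta)\log_2n$. These bounds differ by a factor of $1/\log2$, and we have not determined the exact constant for this class.
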